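# When segregated targeting contains all of linear programming: a dichotomy for resource allocation networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Segregated targeting problems have a single quality index and several zones, each with an unlimited external resource. In this paper each zone may use only a prescribed set of internal sources, and resources are assumed purer than sources. Access patterns are classified by their depth (triangular rank) τ. A dichotomy is proved for every family of patterns closed under deleting or duplicating zones and sources and under adding shared sources. If the depth is bounded, the zones can always be ordered so that at most $3(2^\tau-1)$ independent linear equations link the optimal targets of earlier zones to those of later ones. If it is unbounded, cost targeting is P-hard, and every rational polytope occurs, up to the origin and scale of each axis, as the set of optimal targets of some of the zones. Hardness already holds with a single pure resource, when each zone has two demands and one dedicated source in addition to the shared ones. Finally, for a common resource, zone-by-zone targeting can reach the optimum for all data if and only if any two access sets are disjoint or nested.

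**Keywords** Pinch analysis · Segregated targeting · Dedicated sources · Decomposition principle · Universality

## List of symbols

| Symbol | Meaning |
|---|---|
| $F_i,\ q_i,\ p_i$ | Flow, quality index and price of source $i$ |
| $D_j,\ t_j,\ \ell_j$ | Flow, quality limit and price line of demand $j$ |
| $A_k$ | Set of sources open to zone $k$ |
| $r_k,\ c_k,\ R_k$ | Quality index, unit cost and consumption of the resource of zone $k$ |
| $f_{ij},\ \rho_j$ | Flows to demand $j$ from source $i$ and from the resource |
| $C$ | Total cost |
| $\tau$ | Depth of the access pattern |
| $\kappa(I)$ | Coupling of a set $I$ of zones with the other zones |
| $L$ | Binary size of a linear system |

## Introduction

Reuse of process streams lowers the purchase of freshwater, hydrogen and low-carbon fuel. Pinch analysis finds the minimum purchase before any network is designed. Streams are sorted by quality, and only two quantities, flow and load, are cascaded along the quality axis. The method began in heat recovery (Linnhoff et al. 1982). It is well established for one zone with one quality index (El-Halwagi et al. 2003; Prakash and Shenoy 2005), including the case of several resources (Shenoy and Bandyopadhyay 2007).

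Lee et al. (2009) considered several zones that share their internal sources but have separate resources. Bandyopadhyay et al. (2010) showed that the total resource is then minimised by targeting the zones one after another. Chandrayan and Bandyopadhyay (2014) pursued the same decomposition for cost, ranking the zones by prioritised cost. In their third example neither order is optimal, and a further perturbation is needed. Related work drops the assumption that all sources are shared. Chaturvedi and Bandyopadhyay (2012) targeted the time intervals of a batch process in sequence. Jain and Bandyopadhyay (2017, 2018) introduced sources dedicated to one zone and proposed pinch-based procedures for them.

These studies raise a common question: which restrictions on reuse preserve the low-dimensional structure on which pinch analysis depends, and which destroy it? Polynomial solvability cannot decide this. All the problems are linear programmes, for which even strongly polynomial algorithms have now been reported (Li et al. 2026).

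A sharper test is whether a special class can encode every linear programme. Itai (1978) proved this for two-commodity flow, and Ding et al. (2022) made his reduction nearly linear in size. De Loera and Onn (2006) represented every rational polytope by a three-way transportation problem. Those constructions do not apply directly here, because flow and load travel together in a ratio fixed by the source. No corresponding result appears to be known for pinch problems.

In this paper the question is answered for all closed families of access patterns, as defined below, with resources purer than sources. Dedicated sources encode every rational polytope (Theorem 1). So does nested access with zone-dependent costs (Theorem 2). Every closed family that contains neither of these two classes has bounded depth, and its zones are coupled only through boundedly many equations (Theorems 3 and 4). The exact range of the decomposition principle for a common resource is also determined (Theorem 5). The intermediate step in Lemma 2 adapts the equal-flow networks of Itai (1978) and Ding et al. (2022).

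## Problem statement and mathematical formulation

The data of the problem are as follows.

- Each internal source $i$ has a flow $F_i\ge0$ and a quality index $q_i$. A smaller index means a purer stream. Unused flow is wasted at no cost.
- Each zone $k=1,\dots,K$ may use the sources in its *access set* $A_k$. It also has an unlimited resource of quality index $r_k\ge 0$ and unit cost $c_k>0$. The resource is *pure* if $r_k=0$.
- Each demand $j$ belongs to a zone $k(j)$, and has a flow $D_j>0$ and a quality limit $t_j\ge r_{k(j)}$.
- Resources are purer than sources: $r_k<q_i$ for all $i$ and $k$.

A *network* consists of flows $f_{ij}\ge0$, for $i\in A_{k(j)}$, and $\rho_j\ge0$ such that

$$\sum_j f_{ij}+\omega_i=F_i, \tag{1}$$

$$\sum_i f_{ij}+\rho_j=D_j, \tag{2}$$

$$\sum_i q_if_{ij}+r_{k(j)}\rho_j+\sigma_j=t_jD_j, \tag{3}$$

with waste $\omega_i\ge0$ and load slack $\sigma_j\ge0$. The cost to be minimised is

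$$C=\sum_k c_kR_k,\qquad R_k=\sum_{j:\,k(j)=k}\rho_j. \tag{4}$$

When every source is open to every zone, this is the model of Chandrayan and Bandyopadhyay (2014).

The sets $A_k$ form the *access pattern*. A pattern is *dedicated* if each source is open either to all zones or to just one. It is *nested* if the sets form a chain under inclusion, and *laminar* if any two are disjoint or one contains the other.

The *depth* τ is the largest $m$ for which there are zones $k_1,\dots,k_m$ and sources $i_1,\dots,i_m$ such that each $i_a$ is open to $k_a$ and closed to $k_{a+1},\dots,k_m$. In combinatorics this is the triangular rank of the access matrix. A family of patterns, taken up to renumbering, is *closed* if it is preserved by deleting or duplicating a zone or a source, and by adding a source open to all zones.

The *target set* is the set of vectors $(R_1,\dots,R_K)$ of optimal networks. A problem *realises* a polytope $P\subset\mathbb R^d$ if the projection of its target set on some $d$ zones equals $P$ after an invertible affine change of each coordinate separately. A family is *universal* if every non-empty rational polytope is realised by a problem whose pattern is in the family.

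A *balance* is a vector γ for which $\sum_k\gamma_kR_k$ is constant on the target set. Let $W$ be the space of balances, and $W_I$ the subspace of those supported on a set $I$ of zones. The *coupling*

$$\kappa(I)=\dim W-\dim W_I-\dim W_{I^c} \tag{5}$$

counts the independent equations that link the targets in $I$ to the other targets.

## Mathematical analysis and targeting algorithm

The two universal constructions are given first. They are followed by the analysis of bounded depth and by the dichotomy.

### Prices and exact networks

Give each source a price $p_i\ge0$ and each demand a line $\ell_j(q)=\alpha_j-\beta_jq$ with $\beta_j\ge0$. Require that $\ell_j(q_i)\le p_i$ for $i\in A_{k(j)}$ and that $\ell_j(r_{k(j)})\le c_{k(j)}$. These are the constraints of the dual programme, whose objective is $C_0=\sum_jD_j\ell_j(t_j)-\sum_ip_iF_i$. For any solution of Eqs. 1–3, whatever its signs,

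$$C-C_0=\sum_{i,j}\big(p_i-\ell_j(q_i)\big)f_{ij}+\sum_j\big(c_{k(j)}-\ell_j(r_{k(j)})\big)\rho_j+\sum_ip_i\omega_i+\sum_j\beta_j\sigma_j. \tag{6}$$

For a network, every term on the right is non-negative.

Both constructions use pure resources and the coordinate $u=1/q$. A load $g$ drawn from a source at $u$ is a flow $ug$. A *diagram* assigns a point $(u_i,y_i)$ with $u_i\ge1$ to each source and a line $y=\alpha_ju-\beta_j$ to each demand. No point open to a demand may lie below its line. Some zones with a single demand are declared *metered*.

A diagram determines prices and costs as follows. Add $M(2u-1)$ to all heights and lines, with $M$ so large that every $y_i$, $\alpha_j$ and $\beta_j$ becomes positive. This does not change which points lie on or above which lines. Put $p_i=y_i/u_i$. Give each metered zone the cost $\alpha_j$ of its demand, and give all other zones one common cost exceeding every $\alpha_j$. The dual constraints then hold.

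Call a network *exact* if it has no waste and no load slack, each demand draws only on points of its line, and only metered zones use resource. Equation 6 gives the next lemma.

**Lemma 1** *With the costs determined by a diagram, every network satisfies $C\ge C_0$, with equality precisely for the exact networks.*

### Linear systems as circulations

For an integer matrix $E$ and an integer vector $e$, let

$$Q=\{x\in[0,1]^n: Ex=e\}. \tag{7}$$

Its size $L$ is $n$ plus the number of binary digits in the non-zero entries of $E$ and $e$. Any rational polytope, once its axes are rescaled and shifted, is a coordinate projection of such a set: a suitably scaled slack variable is added for each inequality.

A *split circulation* is a flow on a graph that is conserved at every vertex. Flows may be negative, and each is confined to a given interval of positive length. Some vertices of degree three are *splitters*. Two edges of a splitter are its *arms* and the third is its *stem*. The flows leaving through the two arms must be equal. An interval is called *wide* if it is chosen so large that it imposes no restriction.

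**Lemma 2** *For every $Q$ of size $L$ there is a graph with $O(L)$ edges and integer bounds of magnitude $O(L)$ whose split circulations are in affine bijection with $Q$. Each $x_l$ is the flow on a path of two edges.*

*Proof* Take a reservoir vertex $o$. For each $l$, lead a path of two edges from $o$ through two new vertices, with intervals $[0,1]$. Its flow is $x_l$. One more such path, with intervals $[0,1]$ and $[1,2]$, carries the constant $x_0=1$. The following operations are available on an edge carrying a value $v$.

- *Halving.* The edge enters a stem. Each arm delivers $v/2$.
- *Doubling.* The edge enters an arm, and the other arm is joined to $o$. The stem delivers $2v$.
- *Negation.* The edge enters an arm, and the stem is joined to $o$. The other arm delivers $-v$.
- *Copying.* Doubling followed by halving delivers $v$ on two edges.
- *Addition.* Two edges enter an ordinary vertex, and one leaves.

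Values that are not needed are returned to $o$. An edge with an end of degree one is forced to carry zero.

Regard $-e$ as the column of $x_0$. For one row, let $T_h$ be the sum of the $x_l$, taken with the signs of their coefficients, over those coefficients whose absolute value has a binary digit 1 of weight $2^h$. Compute $v_0=0$ and $v_{h+1}=(v_h+T_h)/2$ up to the last digit in the row. The final value is a power of $1/2$ times that row of $Ex-e$. Force it to be zero.

This takes $O(L)$ operations in all. Every flow is an affine function of $x$, of magnitude at most $2(n+1)$, so the remaining edges can be given wide intervals. Conservation at $o$ follows from conservation at the other vertices. □

### Dedicated sources

Take a set of distinct even non-negative integers, called *joints*. Joint $a$ has the line $\lambda_a(u)=a(u-1-a)$. Two shared sources are placed on this line, at $u=2a+1$ and $u=2a+2$. Since

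$$\lambda_a(u)-\lambda_b(u)=(a-b)(u-1-a-b), \tag{8}$$

they lie above any other line $\lambda_b$ by $(a-b)^2$ and $(a-b)(a-b+1)$, respectively. Both amounts are positive because $|a-b|\ge2$. Two kinds of zone are used.

A *bar* between $a$ and $b$ has one dedicated source, at the intersection $u=a+b+1$ of the two lines, and one demand on each line. It is given an interval $[z^-_{ab},z^+_{ab}]$, and $z^-_{ba}=-z^+_{ab}$ by convention. Exactly three points open to this zone lie on $\lambda_a$. Consider the following loads, drawn by the demand on $\lambda_a$ from the points at $a+b+1$, $2a+1$ and $2a+2$:

$$z_{ab}-z^-_{ab},\qquad H+(b-a-1)z_{ab},\qquad H+(a-b)z_{ab}. \tag{9}$$

Here $H$ is a large constant. Neither the total flow nor the total load depends on $z_{ab}$, and these totals are taken as $D_j$ and $t_jD_j$. The three abscissae are distinct, so Eq. 9 lists all draws with these totals. The demand on $\lambda_b$ is defined symmetrically.

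The dedicated source is given the load $z^+_{ab}-z^-_{ab}$. It is used up precisely when $z_{ba}=-z_{ab}$. Both draws on it are then non-negative precisely when $z_{ab}$ lies in its interval.

A *meter* at $a$ is a metered zone with no dedicated source and one demand on $\lambda_a$. The demand draws loads $H+\mu_a$ and $H-\mu_a$ from the points at $2a+1$ and $2a+2$, together with a resource flow $H+\mu_a$. Again the totals do not depend on $\mu_a$ and define the demand, and all draws with these totals have this form. Put $\mu_a=0$ at a joint without a meter.

Give each shared source of joint $a$ a load equal to $H$ times the number of demands on $\lambda_a$. The two sources are used up precisely when $\sum_b(b-a-1)z_{ab}+\mu_a=0$ and $\sum_b(a-b)z_{ab}-\mu_a=0$. Equivalently,

$$\sum_bz_{ab}=0,\qquad \sum_b b\,z_{ab}=-\mu_a. \tag{10}$$

The sums run over the bars at $a$, and parallel bars are allowed. Choose $H$ so large that every draw containing it is positive whenever the $z_{ab}$ lie in their intervals and Eq. 10 holds. The following has now been established.

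**Lemma 3** *The exact networks of a system of bars and meters are in affine bijection with the solutions of Eq. 10 in which $z_{ab}=-z_{ba}$ lies in its interval for every bar.*

**Theorem 1** *Let $Q$ be given by Eq. 7 and have size $L$.*

*(a) If $Q$ is non-empty, it is realised by a problem with a dedicated pattern, pure resources and $O(L)$ zones.*

*(b) There is a problem with one common pure resource, $O(L)$ shared sources and $O(L)$ zones, each with one dedicated source and two demands, whose resource-free networks are in affine bijection with $Q$. In particular, its minimum resource requirement is zero if and only if $Q$ is non-empty.*

*In both cases the data are rational numbers with $O(\log L)$ digits.*

*Proof* Take the graph of Lemma 2. Subdivide the three edges at each splitter, so that every splitter has three new neighbours of its own. Label the original vertices with distinct positive integers $m\equiv2\pmod{12}$ of size $O(L)$. Since $m/2$ is coprime to 6, the numbers $m,2m,3m,6m$ are all distinct as the label varies. Every vertex becomes a joint and every edge a bar. An original vertex that is not a splitter is placed at its label. Write $w_{ab}$ for the circulation from $a$ to $b$.

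(a) Place the splitter with label $m$ at $6m$, its arm neighbours at $m$ and $3m$, and its stem neighbour at $2m$. Put a meter at every joint except the splitters, and take $z_{ab}=w_{ab}$.

The first part of Eq. 10 is conservation. At a meter the second part only determines $\mu_a$. At a splitter with arm outflows $w_1,w_3$ and stem outflow $w_2$, the second part is $w_1+2w_2+3w_3=0$. Given conservation, this says $w_1=w_3$.

Exact networks therefore correspond to the points of $Q$. By Lemma 1 they are the optimal networks. If the path carrying $x_l$ passes through joints $b,a,b'$ in that order, the meter at $a$ consumes $H+(b-b')x_l$, with $b\ne b'$. Hence $Q$ is realised.

(b) Use no meters. Place the splitter at $m$, its arm neighbours at $2m$ and $6m$, and its stem neighbour at $3m$. Take $z_{ab}=w_{ab}/(ab)$, and scale the intervals accordingly. Add a joint 0, and join it by a bar with a wide interval to every other joint that is not a splitter.

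At a joint $a\ne0$, the second part of Eq. 10 is now conservation of $w$. If $a$ is not a splitter, the first part only determines $z_{a0}$. At a splitter the first part is $3w_1+2w_2+w_3=0$, which again says $w_1=w_3$. The two equations at joint 0 follow from the others, because antisymmetry gives

$$\sum_a\sum_bz_{ab}=0,\qquad\sum_a\sum_b(a+b)z_{ab}=0.$$

Thus exact networks correspond to the points of $Q$.

The choice $z=0$ satisfies all the equalities of an exact network, though some draws may be negative. Substitution in Eq. 6 gives $C_0=0$. By Lemma 1, the exact networks are precisely those without resource.

All joints and bounds, and the constants $H$ and $M$, can be taken polynomial in $L$. The bounds of a bar have denominators dividing $ab$, or are integers. This gives the statement about digits. □

### Nested access

In a nested pattern, a source open to one zone is open to all later zones, so bars cannot be used. The circulation is instead laid out on a convex polygon that moves downwards in stages.

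**Theorem 2** *Every non-empty $Q$ of size $L$ is realised by a problem with a nested pattern, pure resources of zone-dependent cost, and $O(L^2)$ zones with one demand each.*

*Proof* The graph of Lemma 2 is first made planar. Replace each vertex of degree above three by a path of ordinary vertices, each keeping one of its edges. The new edges get wide intervals. Draw the graph on an $O(L)\times O(L)$ square grid as follows. The vertices are spaced along a horizontal line, each edge end has its own vertical track, and each edge has its own horizontal track. Edges then meet only at common ends and at proper crossings.

Suppose two edges enter a crossing with flows $v$ and $v'$. Replace the crossing by a ladder with two non-crossing rails and three rungs, all with wide intervals. Each rung has a splitter at one end and an ordinary vertex at the other.

1. The first splitter is on rail 1, and its stem is the rung.
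2. The second is on rail 2, and its stem is the incoming rail edge.
3. The third is on rail 1, and its stem is the outgoing rail edge.

The flows on the two rails are forced to change as follows:

$$(v,\ v')\to(-v,\ v'+2v)\to(v'/2,\ v+v'/2)\to(v',\ v). \tag{11}$$

The ladder therefore acts exactly as the crossing did.

Refine the grid by a constant factor to accommodate a fixed drawing of each ladder. Refine it again, and reroute the edges near each splitter so that the arms leave to the north and east and the stem to the south. This is possible because three edges have only two cyclic orders, which differ by an exchange of the arms.

Every grid point used now becomes a vertex. Every unit segment becomes an edge and inherits its interval. Splitters may be assumed pairwise non-adjacent. The two unit arms of a splitter may be given one common wide interval, since the following segments carry the original bounds.

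Next the diagram is defined. For a grid point $(X,Y)$ put

$$s=X+Y,\qquad u=X-Y+u_0,\qquad y=2u^2-s+\varepsilon, \tag{12}$$

where $\varepsilon=1$ at splitters and $\varepsilon=0$ elsewhere. Call $s$ the *stage*. Each vertex becomes a source at $(u,y)$, and the integer $u_0$ is chosen to make $u\ge1$ for all sources.

Fix $s$, and for the moment include the unused grid points. Stages $s-1$ and $s$ together supply one point for each integer $u$, and these points form a polygon. A point of an earlier stage lies at least 1 above the polygon. By Eq. 12, the second difference of the heights along the polygon is:

- at least 4 at a point of stage $s$;
- at least 2 at a point of stage $s-1$ that is not a splitter;
- exactly 0 at a splitter of stage $s-1$.

The polygon is therefore convex. Each edge between these stages, other than an arm, is a side containing exactly two points. The two arms of a splitter together form a side containing exactly three. Every other point of stage at most $s$ lies strictly above the line of such a side.

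For each of these sides, create a zone with one demand on its line and with access to all sources of stage at most $s$. The pattern is nested. The demands are defined by the following draws.

- For an edge, let $w\in[w^-,w^+]$ be the flow from its end at $u$ to its end at $u+1$. The zone is metered. It draws loads $w-w^-$ and $w^+-w$ from these ends, and a resource flow $w-w^-$.
- For a splitter, let $w\in[w^-,w^+]$ be the outflow through each arm. The zone is not metered. It draws a load $2(w-w^-)$ from the splitter and a load $w^+-w$ from each arm end.

In both cases the total flow and load are positive and independent of $w$. They define $D_j$ and $t_jD_j$. All draws allowed in an exact network have the stated form, and they are non-negative precisely when $w$ lies in its interval.

Each load drawn from a vertex equals a constant plus the outflow from that vertex along the edges concerned. Give each source a load equal to the sum of its constants. It is then used up precisely when the circulation is conserved there. These source loads are non-negative, since a point of $Q$ expresses them as sums of non-negative draws.

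Exact networks thus correspond to the points of $Q$, and Lemma 1 shows that they are the optimal networks. A zone on the path of $x_l$ consumes $x_l$ or $1-x_l$. □

**Corollary 1** *Under logarithmic-space reductions, it is P-complete to decide whether a plant of the form in Theorem 1(b) can run without resource. It is also P-complete to decide whether the minimum cost of a problem with nested access and pure resources is at most a given number.*

*Proof* Both questions are linear programmes. Evaluation of a Boolean circuit is P-complete (Ladner 1975). In the usual encoding, a NOT gate is $x=1-x'$, and an AND gate is given by $x\le x'$, $x\le x''$ and $x\ge x'+x''-1$. Fixing the inputs, setting the output to 1 and adding slacks in $[0,1]$ gives a set $Q$ that is non-empty precisely when the circuit accepts.

The constructions above are local replacements indexed by counters, and need only logarithmic space. In Theorem 2, a negative source load shows that $Q$ is empty. Otherwise the minimum cost is at most $C_0$ precisely when $Q$ is non-empty. □

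Any rational linear programme with a finite optimum can be put in the form of Eq. 7 in polynomial time. Its primal and dual constraints are written in standard form with equal objectives, and the variables are divided by the usual bound on vertex coordinates. Consequently, a procedure that finds optimal networks for all plants of Theorem 1(b) solves every such programme. This includes fixed-flow allocation problems with any number of contaminants.

### Bounded depth

The resources need no longer be pure. Every linear programme with a finite optimum has a strictly complementary pair of optimal solutions (Goldman and Tucker 1956). Fix such a network and prices, so that exactly one factor vanishes in each product of Eq. 6. The sources used by demand $j$ are then

$$S_j=\{i\in A_{k(j)}:\ p_i=\ell_j(q_i)\}.$$

By Eq. 6, a network is optimal precisely when it vanishes in every variable in which the fixed network vanishes. The affine hull of the optimal networks is therefore given by Eqs. 1–3 in the remaining variables. A linear form is constant on this hull precisely when it is a combination of the left sides of those equations. Hence γ is a balance if and only if there are numbers $\dot p_i$ and affine functions $\dot\ell_j$ with

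$$\begin{aligned}
&\dot\ell_j(q_i)=\dot p_i\ \text{ for } i\in S_j, &&\dot\ell_j(r_{k(j)})=\gamma_{k(j)}\ \text{ if }\rho_j>0,\\
&\dot p_i=0\ \text{ if }p_i=0, &&\dot\ell_j\text{ constant if }\ell_j\text{ is constant.}
\end{aligned} \tag{13}$$

A solution $(\dot p,\dot\ell,\gamma)$ of Eq. 13 is called a *variation*.

Demand $j$ *spans* a quality level θ if $S_j$ contains a source with $q_i\le\theta$ and a source with $q_i\ge\theta$. For each such demand choose a *bracket* $B_j\subseteq S_j$. This is either one source of quality θ, or two sources on strictly opposite sides of θ. List the spanning demands in increasing order of $\ell_j(\theta)$. Go through the list, and select a demand whenever its access set contains no complete bracket of a previously selected demand.

Suppose $j$ is not selected. Then $B_{j'}\subseteq A_{k(j)}$ for some earlier selected $j'$. At each source $i$ of this bracket, $\ell_j(q_i)\le p_i=\ell_{j'}(q_i)$, whereas $\ell_j(\theta)\ge\ell_{j'}(\theta)$. The level θ is an average of the bracket's qualities with positive weights, so equality holds throughout. Thus $B_{j'}\subseteq S_j$, and Eq. 13 gives $\dot\ell_j(\theta)=\dot\ell_{j'}(\theta)$ in every variation.

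Any $2^m$ selected demands yield a sequence of length $m+1$ in the definition of depth. For $m=0$ this is clear. For $m\ge1$, each of the $2^m-1$ later demands is closed to some source in the bracket of the first. One of these at most two sources is therefore closed to $2^{m-1}$ of them. Apply induction to those demands, and put this source and the zone of the first demand in front. It follows that fewer than $2^\tau$ demands are selected, which proves the next lemma.

**Lemma 4** *For each level θ there is a set $J_\theta$ of at most $2^\tau-1$ demands with the following property. For every demand $j$ spanning θ, some $j'\in J_\theta$ satisfies $\ell_j(\theta)=\ell_{j'}(\theta)$, and also $\dot\ell_j(\theta)=\dot\ell_{j'}(\theta)$ in every variation.*

Thus at most $2^\tau-1$ marginal prices are in use at any quality level, however many zones there are.

**Theorem 3** *In any problem of depth τ with resources purer than sources, the zones can be ordered so that every initial segment $I$ satisfies $\kappa(I)\le3(2^\tau-1)$.*

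*Proof* Call demand $j$ *blending* if $\rho_j>0$ and $S_j\neq\emptyset$. The lines of two blending demands $j,j'$ of zone $k$ both pass through $(r_k,c_k)$. For $i\in S_j$, the inequality $\ell_{j'}(q_i)\le p_i=\ell_j(q_i)$ holds at a point $q_i>r_k$. By symmetry the two slopes are equal. All blending demands of a zone therefore have the same line and the same set $S_j$.

Call a zone *fixed* if $R_k$ is the same in all optimal networks. Its coordinate in a balance may be changed freely. A demand that is not blending has $\rho_j=0$ in all optimal networks or $\rho_j=D_j$ in all of them. If $S_j$ contains only one quality and $\ell_j$ is not constant, then $\sigma_j=0$, and Eqs. 2 and 3 determine $\rho_j$.

A zone that is not fixed consequently has blending demands, and either their set $S_j$ contains two qualities or their line is constant. Let $\pi_k$ be the largest quality in this set. Order these zones by increasing $\pi_k$, and put the fixed zones last.

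Let $I$ be an initial segment. If it contains only fixed zones, then $\kappa(I)=0$. Otherwise let θ be the largest $\pi_k$ in $I$. Choose $\theta^-<\theta<\theta^+$ so that θ is the only source quality in $[\theta^-,\theta^+]$. By Lemma 4, at most $3(2^\tau-1)$ linear conditions on a variation make every $\dot\ell_j$ vanish at those of the three levels that $j$ spans. Take a variation satisfying these conditions.

Let $j$ span θ. If $S_j$ contains two qualities, then $j$ also spans $\theta^-$ or $\theta^+$, and so $\dot\ell_j\equiv0$. The same conclusion holds if $\ell_j$ is constant. In every case $\dot p$ vanishes on $S_j$. It also follows that $\gamma_k=0$ for each zone that is not fixed and has $\pi_k=\theta$.

Call $j$ *low* if $S_j$ is non-empty and all its qualities are below θ. Truncate the variation as follows.

- Keep $\dot p_i$ if $q_i<\theta$, and set it to zero otherwise.
- Keep $\dot\ell_j$ if $j$ is low, and set it to zero for the other demands with $S_j\ne\emptyset$.
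- Put $\gamma'_k=\gamma_k$ if zone $k$ has low blending demands, and $\gamma'_k=0$ otherwise.
- If $S_j=\emptyset$, replace $\dot\ell_j$ by the constant $\gamma'_{k(j)}$.

The result satisfies Eq. 13. Nothing has changed for a low demand. For a demand that spans θ or lies wholly above it, all the terms are zero. Demands with $S_j=\emptyset$ satisfy their conditions by construction. Hence $\gamma'\in W$.

On the zones that are not fixed, $\gamma'$ equals γ inside $I$ and zero outside $I$. The restriction of γ to $I$ is therefore a balance, so that $\gamma\in W_I\oplus W_{I^c}$. The variations map onto $W$, and a subspace of codimension at most $3(2^\tau-1)$ maps into $W_I\oplus W_{I^c}$. This is the required bound. □

### The dichotomy

**Theorem 4** *For a closed family of access patterns, with resources purer than sources and costs allowed to depend on the zone, the following are equivalent.*

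*(i) The depth is unbounded.*

*(ii) The family is universal.*

*(iii) For every $m$ there is a problem in the family for which every order of the zones has an initial segment of coupling at least $m$.*

*When these conditions hold, cost targeting on the family is P-hard.*

*Proof* Assume (i), and take a long sequence as in the definition of depth. Colour each pair $a<b$ according to whether $i_b$ is open to $k_a$. By Ramsey's theorem, one of the two colours occurs on arbitrarily large monochromatic subsequences. The family therefore contains all identity access matrices or all full triangular ones.

In the first case, closure gives every dedicated pattern. In the second, it gives every nested pattern without empty rows or columns. Theorem 1(a) or Theorem 2 now gives (ii), and Corollary 1 gives P-hardness.

Assume (ii). Realise the polytope of vectors $(h(1),\dots,h(2m))\in[0,1]^{2m}$, where $h$ ranges over the polynomials of degree less than $m$. It has dimension $m$, so the balances supported on its $2m$ zones form a space of dimension $m$. By interpolation, no non-zero balance is supported on only $m$ of these zones.

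In any order, take an initial segment $I$ containing exactly $m$ of them. The space just described meets $W_I\oplus W_{I^c}$ only in zero. Hence $\kappa(I)\ge m$, which is (iii).

Finally, (iii) implies (i) by Theorem 3. □

### Targeting algorithm

Suppose now that all zones have the same resource, of quality $r$, at the same cost. A network is *sequential* if, for some order of the zones, each zone uses the least resource possible with the sources left by its predecessors. The following procedure is used.

> Step 1: Order the zones by increasing size of their access sets, and list the demands zone by zone.
>
> Step 2: Take the next demand $j$. Lay the remaining flows of its accessible sources end to end in increasing order of quality index, preceded by an unlimited length of resource.
>
> Step 3: Allocate to $j$ the rightmost window of length $D_j$ whose mean quality index is at most $t_j$.
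>
> Step 4: Remove the allocated flows, and return to Step 2 until no demand is left.

Step 3 is the nearest neighbour rule of Prakash and Shenoy (2005). The exchange in the next proof is a version of the shadow property of Beiglböck and Juillet (2016). The nested case corresponds to the batch targeting of Chaturvedi and Bandyopadhyay (2012).

**Theorem 5** *For a common resource purer than the sources, a pattern admits an optimal sequential network for all data if and only if it is laminar. In that case Steps 1–4 produce one.*

*Proof* A pattern that is not laminar has two zones with a common source, each also having a source closed to the other. Give these the data of Example 1 below, with no other demands and no other source flow. No sequential network is then optimal.

Let the pattern be laminar. Let $Z^*$ be the window of the first demand $j$, and $Z$ its blend in an optimal network. Both are vectors of flows indexed by the sources and the resource. If they differ, then $U=(Z^*-Z)^+$ and $N=(Z-Z^*)^+$ have the same positive total flow.

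Each stream in $N$ has flow outside the window on exactly one side. Indeed, a stream with flow on both sides already supplies all of $D_j$ in $Z^*$. Write $N=N_1+N_2$ for the left and right parts. The qualities in $N_1$ are at most those in $U$, and those in $N_2$ are at least those in $U$. If $N_2\ne0$, the window is not at the right end. Its load is then exactly $t_jD_j$, and so

$$\text{load}(N)\le\text{load}(U). \tag{14}$$

The vector $U$ contains no resource. Otherwise the window would begin in the resource, $N_1$ would be zero, and the load of $N$ would exceed that of $U$. Thus $U$ can be collected from source flows that the optimal network sends to other demands or to waste.

These pieces can be replaced by portions of $N$ with the same flows and no larger loads. Any division of $N$ works if $N_2=0$. Any division also works if $N_1=0$, since Eq. 14 then makes all the qualities equal. Otherwise, mix $N_1$ and $N_2$ into one stream each. If their qualities coincide, any division works again. If not, reproduce every piece exactly as a blend of the two streams. By Eq. 14 this calls for at least the available amount of $N_2$, and any shortfall is covered by the equal surplus of the purer $N_1$.

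A demand that held a piece has an access set meeting $A_{k(j)}$. By laminarity and Step 1, that set contains $A_{k(j)}$, so the replacement is allowed. The total resource does not increase. Some optimal network therefore gives $Z^*$ to the first demand, and induction on the demands proves that the output is optimal. The same result, applied to one zone alone with the sources left to it, shows that the output is sequential. □

## Illustrative examples

### Example 1: two zones with overlapping access

Two zones use a pure resource and share a source of 2 t/h at 1 ppm. Each has a dedicated source of 1 t/h at 2 ppm, and a demand of 3 t/h with a limit of 1 ppm. A zone that takes $v$ t/h of the shared source can accept at most $\min\{1,(3-v)/2\}$ t/h of its dedicated source. Its least resource requirement is

$$R(v)=\max\{2-v,\ (3-v)/2\}.$$

Whichever zone is targeted first takes the whole shared source, and the total is $R(2)+R(0)=2.5$ t/h. An equal division needs only $2R(1)=2$ t/h.

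### Example 2: a bar in physical units

Take the joints 0 and 2, and measure quality as $60/u$ ppm. The shared sources are at 60, 30, 12 and 10 ppm, and the dedicated source is at 20 ppm. Table 1 lists the changes in flow given by Eq. 9 when $z_{02}$ increases by one.

**Table 1** Changes in flow within one bar

| Source | 60 ppm | 30 ppm | 20 ppm (dedicated) | 12 ppm | 10 ppm |
|---|---|---|---|---|---|
| Demand on $\lambda_0$ | +1 | −4 | +3 | 0 | 0 |
| Demand on $\lambda_2$ | 0 | 0 | −3 | +15 | −12 |

Each row preserves flow and load. The dedicated source forces the two exchanges to occur together, although they use different parts of the quality axis. Many such ties can pass the same quality level independently, and this is what a cascade of a few totals cannot record.

### Example 3: common access rules

Table 2 applies the results to some familiar restrictions. For the third row, note that the first source in a sequence of length $m$ is closed to $m-1$ zones. The case $h=1$ covers a ban on returning a stream to its zone of origin.

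**Table 2** Classification of access rules, for resources purer than sources

| Access rule | Depth | Result |
|---|---|---|
| All sources shared | 1 | Coupling at most 3 |
| At most $h$ different access sets | ≤ $h$ | Bounded coupling |
| Each source closed to at most $h$ zones | ≤ $h+1$ | Bounded coupling |
| Shared and dedicated sources | Unbounded | Universal; P-complete even with a common resource |
| Batch intervals with unlimited separate storage | Unbounded | Universal with interval-dependent costs; sequential with a common resource |

## Conclusion

For segregated targeting with one quality index and resources purer than sources, the depth of the access pattern divides the closed families into two classes. With bounded depth, boundedly many prices are in use at each quality level, and the zones form a sequence with bounded coupling. With unbounded depth, the optimal targets can form any rational polytope. One dedicated source per zone already makes exact targeting as general as linear programming. For a common resource, the decomposition principle holds for all data precisely on the laminar patterns.

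Theorem 3 is structural. Its order depends on the optimal prices, it does not supply a fast algorithm, and its exponential dependence on the depth is not claimed to be sharp. The universal plants are specially constructed, so they limit methods that are exact for all data and do not predict how a heuristic behaves on a typical site.
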